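\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}

\newcommand{\GI}{\textsc{Game Implementation}}
\newcommand{\EGI}{\textsc{Exact Game Implementation}}
\newcommand{\SAT}{\textsc{Satisfiability}}
\newcommand{\SPLIT}{\textsc{Set Splitting}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\cost}{cost}
\newcommand{\problem}[3]{\begin{quote}#1\\
  \textbf{Instance:} #2\\ \textbf{Question:} #3\end{quote}}

\title{Game Implementation: Two Short Hardness Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \GI, an outside party promises non-negative payments to the players of a game so that only desired strategies remain undominated.
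The payments that can actually fall due must stay within a budget.
\citet{chen} proved that this problem is NP-hard for two players and budget~0.

We give a short direct proof of their theorem.
It reduces from \SAT, using a game that \citet{bbs26} introduced to study weak saddles.
It also shows that the problem stays hard for win-lose games in which all strategies of the second player are desired.
A second reduction of similar length reproves the companion theorem of Chen et al.: \EGI, where in addition every desired strategy must remain undominated, is NP-hard for two identical players and budget~1.
\end{abstract}

\section{Introduction}

A party who cannot change the rules of a game may still steer its outcome by offering money.
\citet{mt} modeled this as follows.
The party announces a non-negative payment for each player and each strategy profile, and the players then avoid the strategies that are dominated once the payments are counted.
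The announcement \emph{implements} a set of desired profiles if all remaining profiles are desired.
Its \emph{cost} is the largest total payment at a remaining profile.
A promise attached to a profile that is never played is thus free, and yet it can change which strategies are dominated.

\GI\ asks whether the desired profiles can be implemented within a given budget.
\EGI\ demands moreover that all desired profiles remain.
The main theorem of \citet[Theorem~3.1]{chen} states that \GI\ is NP-hard already for two players and budget~0.
They also proved that \EGI\ is NP-hard for two players (their Theorem~5.1), which settled a question of \citet{eidenbenz}.
Our aim is to make both facts easy to see.

\paragraph{Contribution.}
We first reprove the main theorem (Theorem~\ref{thm:zero}).
Chen et al.\ reduce from a restricted form of \textsc{Exact Cover by 3-Sets}.
Their game has three interacting mechanisms, which select one set per element, keep the selections consistent, and propagate them around a cycle through all elements.
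The analysis takes three claims, one of them with ten cases.
We instead start from an arbitrary CNF formula and use a game with a single rule: one player names a set of literals, the other names a literal, and the latter wins if the literal lies in the set.
One direction of the proof checks two dominations, and the other reads an assignment off the undominated literals.
The conclusion is also stronger, since the game is win-lose and only one player has undesired strategies.

This game is due to \citet{bbs26}, who use it to show that finding a weak saddle of a zero-sum game is NP-hard under Turing reductions.
They do not consider payments.
They obtain a consistent assignment by counting the columns of an inclusion-minimal solution, with the help of the ordinal minimax theorem \citep{bbs16}.
What we add is the observation that the clause strategies of their game can be eliminated for free \emph{only if} the formula is satisfiable.
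This gives a many-one reduction that needs no minimality, counting, or minimax theorem.
The utility comparisons in our forward direction are those of their Lemma~2, and the step of our backward direction that finds an undominated literal follows their Lemma~1.

We then reprove the hardness of \EGI\ (Theorem~\ref{thm:exact}), again for identical players and budget~1.
The original reduction from \textsc{3-Coloring} has vertex, color-choice, and dummy strategies and five groups of utilities.
We keep its idea that a conflict forces both players to be paid at the same profile, but reduce from \SPLIT.
The strategies are then just the elements and the sets of the instance, there are two kinds of nonzero utilities, and only payments on the diagonal are needed.

Both proofs are complete as given.
The only outside facts they use are the NP-hardness of \SAT\ and of \SPLIT.

\paragraph{Further related work.}
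Promising large payments at profiles that will not be played is a technique of \citet{mt}.
They also proposed a reduction from \SAT\ in which clause strategies are undesired, but \citet{eidenbenz} found its proof to be faulty.
\citet{deng} established hardness with positive budgets, for six players and for two players with mixed strategies.
\citet[Section~7]{chen} describe zero-cost implementation in terms of what they call promise-Nash equilibria.
The condition defining these is the one that defines the weak generalized saddle points of \citet{shapley}, which explains why a game built for saddles is useful here.
Earlier hardness results for saddles in general two-player games are due to \citet{bbfh09} and \citet{bbfh11}.

\section{Preliminaries}

A (two-player) \emph{game} $G$ consists of finite nonempty strategy sets $X_1, X_2$ and utility functions $U_i \colon X_i \times X_{3-i} \to \mathbb{R}$ for $i \in \{1,2\}$, given as tables.
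Note that the first argument of $U_i$ is always player~$i$'s own strategy.
The game is \emph{win-lose} if at each profile one player has utility~1 (\emph{wins}) and the other has utility~0 (\emph{loses}).
The players are \emph{identical} if $X_1 = X_2$ and $U_1 = U_2$.

A \emph{payment promise} is a pair $\cV = (V_1, V_2)$ of functions $V_i \colon X_i \times X_{3-i} \to \mathbb{R}_{\geq 0}$.\footnote{Non-negativity is part of the model of \citet{mt} and is used implicitly by \citet{chen}. The latter also use promises of value $\infty$. Our proofs are valid whether or not this value is allowed.}
Given $\cV$, the \emph{payoff} of $x \in X_i$ against $y \in X_{3-i}$ is $U_i(x,y) + V_i(x,y)$.
A strategy $x \in X_i$ \emph{dominates} $x' \in X_i$ if its payoff is at least that of $x'$ against every $y \in X_{3-i}$ and is larger against some $y$.
We write $X_i^\star$ for the set of undominated strategies of player~$i$ and put
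\[
  \cost(\cV) = \max_{x \in X_1^\star,\; y \in X_2^\star} \bigl(V_1(x,y) + V_2(y,x)\bigr).
\]
The promise \emph{implements} a set $\cO \subseteq X_1 \times X_2$ if $X_1^\star \times X_2^\star \subseteq \cO$, and it does so \emph{exactly} if equality holds.

\problem{(\textsc{Exact}) \GI}
{A game $G$, desired profiles $\cO \subseteq X_1 \times X_2$, and a budget $\delta \geq 0$.}
{Does some payment promise of cost at most $\delta$ implement $\cO$ (exactly)?}

In both of our reductions $\cO$ is \emph{rectangular}, that is, of the form $O_1 \times O_2$.

\paragraph{A property of domination.}
We need one standard fact.
It shows in particular that $X_1^\star$ and $X_2^\star$ are nonempty.

\begin{observation}\label{obs:star}
Fix a payment promise. For each $x \in X_i$ there is a strategy $x^\star \in X_i^\star$ such that
\[
  U_i(x^\star, y) + V_i(x^\star, y) \geq U_i(x, y) \qquad \text{for all } y \in X_{3-i}.
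\]
\end{observation}

\begin{proof}
Start at $x$ and move to a dominating strategy for as long as there is one.
Each move raises some payoff and lowers none, so no strategy is visited twice and we stop at some $x^\star \in X_i^\star$.
Its payoff against $y$ is at least $U_i(x,y) + V_i(x,y) \geq U_i(x,y)$.
\end{proof}

\section{\GI\ is NP-hard for Two-Player Win-Lose Games and Zero Budget}

This section contains the proof of the main theorem.

\begin{theorem}\label{thm:zero}
\GI\ with two players and budget $0$ is NP-hard.
This holds even if the game is win-lose and $\cO$ has the form $O_1 \times X_2$.
\end{theorem}

Our starting point is the following NP-hard problem \citep{cook}.

\problem{\SAT}
{Variables $z_1, \dots, z_n$ and clauses $C_1, \dots, C_m$, each a set of literals, where $n, m \geq 1$.}
{Is there a truth assignment under which every clause contains a true literal?}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
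Player~1 has $m + n$ strategies: the clauses $C_1, \dots, C_m$ and the \emph{pairs} $P_k = \{z_k, \neg z_k\}$ for $k = 1, \dots, n$.
The strategies of player~2 are the $2n$ literals.
Player~2 wins if her literal belongs to the set chosen by player~1, and otherwise player~1 wins.
We put $\cO = \{P_1, \dots, P_n\} \times X_2$.
The instance can be written down in polynomial time; Table~\ref{tab:game} shows an example.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
$\begin{array}{l|cc|cc}
 & z_1 & \neg z_2 & \neg z_1 & z_2 \\ \hline
P_1 = \{z_1, \neg z_1\} & 0,\ 1 & 1,\ 0 & 0 + \mathbf{2},\ 1 & 1 + \mathbf{2},\ 0 \\
P_2 = \{z_2, \neg z_2\} & 1,\ 0 & 0,\ 1 & 1 + \mathbf{2},\ 0 & 0 + \mathbf{2},\ 1 \\ \hline
C_1 = \{z_1, z_2\} & 0,\ 1 + \mathbf{2} & 1,\ 0 + \mathbf{2} & 1,\ 0 & 0,\ 1 \\
C_2 = \{\neg z_1, \neg z_2\} & 1,\ 0 + \mathbf{2} & 0,\ 1 + \mathbf{2} & 0,\ 1 & 1,\ 0
\end{array}$
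\caption{The game for $(z_1 \vee z_2) \wedge (\neg z_1 \vee \neg z_2)$. Player~1 picks a row and receives the first entry of a cell. The payments for the assignment with true literals $z_1, \neg z_2$ are in bold. Only the upper left block is undominated.}
\label{tab:game}
\end{table}

Intuitively, once player~2 is confined to true literals, a pair loses only against its own true literal.
It can therefore replace, at no cost, every clause that contains this literal.

\medskip\noindent\emph{Forward direction.}
Fix a satisfying assignment.
Promise 2 to player~1 whenever he plays a pair against a false literal, and promise 2 to player~2 whenever she plays a true literal against a clause.
Promise nothing else.
\begin{itemize}
\item A true literal $t$ dominates its negation.
Against a pair the two have the same payoff, and against a clause $t$ gets at least~2 while its negation gets at most~1.
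\item A clause $C$ is dominated by the pair $P$ of any true literal $t \in C$.
Against $t$ both get~0.
Against any other true literal $P$ gets~1, and against a false literal $P$ gets at least~2, whereas $C$ never gets more than~1.
\end{itemize}
Hence every undominated profile consists of a pair and a true literal.
Such a profile is desired and carries no payment, so $\cO$ is implemented at cost~0.

\medskip\noindent\emph{Backward direction.}
Let $\cV$ implement $\cO$ at cost~0.
No payment is made at an undominated profile, so Observation~\ref{obs:star} gives, for both players:
\begin{equation}\label{eq:win}
  \text{if $x$ wins against an undominated strategy $y$, then $x^\star$ also wins against $y$.}
\end{equation}
Set the variable $z_k$ to true if and only if the literal $z_k$ is undominated.
We show that this satisfies an arbitrary clause $C$.

The strategy $C^\star$ is undominated, so it is a pair $P_k$.
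The literal $z_k$ wins against $P_k$.
By~\eqref{eq:win} so does $z_k^\star$, and thus at least one of $z_k$ and $\neg z_k$ is undominated.
By the choice of the assignment, the true literal $t$ of $P_k$ is then undominated.
Since $C^\star = P_k$ loses against $t$, it follows from~\eqref{eq:win} that $C$ loses against $t$.
This means that $t \in C$.
\end{proof}

\section{\EGI\ is NP-hard for Two Identical Players}

In an exact implementation every desired profile counts towards the cost.
We use this to let the two players compete for the budget.

\begin{theorem}\label{thm:exact}
\EGI\ with two players and budget $1$ is NP-hard.
This holds even if the players are identical, all utilities lie in $\{-2,-1,0\}$, and $\cO$ has the form $O_1 \times O_1$.
\end{theorem}

This time we start from the following NP-hard problem (\citealp{lovasz}; \citealp[Problem SP4]{gj}).

\problem{\SPLIT}
{A finite nonempty set $E$ of elements and a family $\cS$ of subsets of $E$.}
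{Are there disjoint sets $A_1, A_2 \subseteq E$ that both intersect every $S \in \cS$?}

\noindent
The usual formulation asks for a partition of $E$, which is equivalent because unused elements can be added to $A_1$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The strategies of each player are the elements of $E$ and the sets in $\cS$, and $\cO = E \times E$.
For $i \in \{1,2\}$ we put
\[
  U_i(e,e) = -2 \quad \text{for } e \in E,
  \qquad\qquad
  U_i(S,e) = -1 \quad \text{for } e \in S \in \cS,
\]
and let all other utilities be~0.
Again the construction takes polynomial time.

Intuitively, making an element $e$ dominate a set $S$ requires a payment at the profile $(e,e)$, of 1 if $e \in S$ and of 2 otherwise.
So each player must use an element of $S$, and no element can serve both players.

\medskip\noindent\emph{Forward direction.}
Let $A_1, A_2$ be a solution; then every set in $\cS$ has at least two elements.
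Put $V_i(e,e) = 1$ for $e \in A_i$ and promise nothing else.
The cost is at most~1 because $A_1$ and $A_2$ are disjoint.
Note that all payoffs are at most~0, and that an element gets~0 against every strategy except itself.
\begin{itemize}
\item For player~$i$, a set $S$ is dominated by any $e \in S \cap A_i$.
Both get $-1$ against $e$.
Elsewhere $e$ gets~0, while $S$ gets $-1$ against its other elements.
\item No element $e$ is dominated.
Every other strategy has a negative payoff against some element $f \neq e$, and against $f$ the element $e$ gets~0.
\end{itemize}
Hence $\cO$ is implemented exactly.

\medskip\noindent\emph{Backward direction.}
Let $\cV$ implement $\cO$ exactly at cost at most~1.
Then $V_1(e,e) + V_2(e,e) \leq 1$ for every $e \in E$, so the two sets $A_i = \{e \in E \mid V_i(e,e) = 1\}$ are disjoint.
Consider a player~$i$ and a set $S \in \cS$.
The strategy $S^\star$ is undominated, so it is an element~$e$.
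Observation~\ref{obs:star} with $y = e$ yields
\[
  U_i(S,e) \leq -2 + V_i(e,e) \leq -1.
\]
As $U_i(S,e) \geq -1$, both inequalities are tight, which means that $e \in S$ and $e \in A_i$.
Thus $A_1$ and $A_2$ both intersect every set in $\cS$.
\end{proof}

\end{document}
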